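\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newtheorem*{informal}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ag}{\eps_k^{(O)}(W)}
\newcommand{\Sc}{\mathrm{Score}}
\newcommand{\hSc}{\widehat{\mathrm{Score}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Improved Rate\\ for Node-Private Graphon Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borgs, Chayes, Smith and Zadik showed that a node-differentially private version of least squares estimates a bounded graphon at the optimal nonprivate rate, plus two terms due to privacy. We give a short, self-contained proof of their theorem for the same algorithm, with the same dependence on every parameter. The earlier proof splits the noise into three terms and bounds them using Bernstein's inequality and a multiscale net of Klopp, Tsybakov and Verzelen. We keep the noise in one piece and bound it by a Gaussian integral. We obtain the stated bound for every number of blocks $k\ge2$. For $k=1$ the original statement omits a rounding term, which we include and show to be necessary.
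\end{abstract}

\section{Introduction}

A statistical model fitted to a social network can reveal information about the people in it. \emph{Node differential privacy} \cite{DMNS,KNRS} guards against this by requiring that the law of the output barely changes when all the links of one person are altered. This paper concerns the accuracy with which a nonparametric network model can be fitted under that requirement.

\paragraph{Private Graphon Estimation}
Borgs, Chayes and Smith \cite{BCS} gave the first node-private graphon estimator, which we call the BCS algorithm. It selects a $k$-block model by applying the exponential mechanism \cite{MT} to a least squares score. The main theorem of Borgs, Chayes, Smith and Zadik \cite[Theorem 3.1]{BCSZ} sharpens the analysis of this algorithm. For a graph with $n$ vertices and density $\rho$, it reduces the contribution of the edge noise to the mean squared error to
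\begin{equation}\label{eq:rate}
\frac{\log k}{\rho n}+\frac{k^2}{\rho n^2},
\end{equation}
which is the optimal order even without privacy \cite{GLZ,KTV,GLMZ}.

\paragraph{Earlier Analyses}
The proof in \cite{BCSZ} follows the nonprivate analysis of Klopp, Tsybakov and Verzelen \cite{KTV}. It averages the true edge probabilities over the estimated partition and uses this intermediate matrix to split the noise into three terms. Each term is handled by Bernstein's inequality, a union bound and an integration of tails. One also needs a case distinction and a net that approximates in two norms at every scale \cite[Lemma 4.1]{KTV}. Five lemmas from \cite{BCS} complete the argument.

The nonprivate proof of Gao, Lu, Ma and Zhou \cite{GLMZ} uses the same intermediate matrix and three deviation lemmas. The bound of Donier-Meroz et al.\ \cite{DM} concerns unconstrained least squares and requires large blocks when the graph is sparse. Chen et al.\ \cite{CDDHLS} give a short spectral argument, suited to their polynomial-time algorithm, but it yields $k/(\rho n)$ in place of \eqref{eq:rate}. A plain union bound over the candidates of the BCS algorithm is also short, but it loses a logarithm in the second term of \eqref{eq:rate}. The privacy terms do not absorb that loss over the whole range covered by \cite{BCSZ}.

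\subsection{Contributions}

\paragraph{A Proof Without Nets}
We give a new proof of the following result. Its precise form is Corollary~\ref{cor:main}.

\begin{informal}[Informal; \cite{BCSZ}]
For $k\ge2$ and a bounded graphon, the $\eps$-node-private BCS algorithm has mean squared error
\[
O\left(\text{agnostic and sampling errors}+\frac{k-1}{n}+\frac{\log k}{\rho n}+\frac{k^2}{\rho n^2}+\frac{k^2\log n}{n\eps}+\frac1{n^2\rho^2\eps^2}\right).
\]
\end{informal}

Our proof controls a single quantity: the maximum, over block models, of the correlation with the noise minus the squared distance to the truth. Averaging over a small cube shows that the exponential of this maximum is bounded by an integral over block matrices, summed over partitions. The expectation of the integrand is bounded by a Gaussian function. The sum over partitions then gives the first term of \eqref{eq:rate}, and the $k^2$-dimensional integral gives the second. This replaces the three-term decomposition, the net and the tail integrations.

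We also prove all the remaining steps, and use no lemma of \cite{BCSZ,BCS,KTV}. Apart from elementary inequalities, the only outside fact in the accuracy proof is the integrality of the bipartite transportation polytope.

\paragraph{Origin of the Ideas}
Replacing a net by a local average is the PAC-Bayesian smoothing method of Catoni and coauthors; see Audibert and Catoni \cite{AC} and Zhivotovskiy \cite{Zh}. The maximum to which we apply it is an offset process in the sense of Liang, Rakhlin and Sridharan \cite{LRS}. Our contribution is to use these devices to shorten this proof. The outer plan, which treats the output as an approximate least squares solution on a typical event, is that of \cite{BCS,BCSZ}.

\paragraph{The Case of One Block}
The BCS algorithm outputs multiples of $1/n$, which adds $1/(\rho n)^2$ to the error. For $k\ge2$ this is dominated by \eqref{eq:rate}. For $k=1$ it need not be, and the bound stated in \cite{BCSZ} can then fail (Proposition~\ref{prop:one}). We do not treat the separate results of \cite{BCSZ} on lower bounds, Erd\H{o}s--R\'enyi graphs and extensions of private algorithms.

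\section{Notation and Preliminaries}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. For $m\times m$ matrices we put $\ip{M}{N}=m^{-2}\sum_{i,j}M_{ij}N_{ij}$ and $\|M\|_2^2=\ip MM$.

\paragraph{Graphons and Block Models}
A \emph{graphon} is a bounded, symmetric, measurable function $W:[0,1]^2\to[0,\infty)$. It is \emph{normalized} if $\int W=1$. To sample $G\sim G_n(\rho W)$, draw independent uniform labels $x_1,\dots,x_n\in[0,1]$, and then include each edge $ij$ independently with probability $\rho W(x_i,x_j)$. We write $H_n(W)=(W(x_i,x_j))_{i,j\le n}$.

An $m\times m$ matrix $M$ defines a step function $W[M]$, equal to $M_{ij}$ on the $(i,j)$-th square of the regular $m\times m$ grid in $[0,1]^2$. An \emph{equipartition} is a map $\pi:[n]\to[k]$ whose classes have size $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. We always assume $k\le n$, so every class has at least $n/(2k)$ elements. For $B\in\R^{k\times k}$ we let $B_\pi=(B_{\pi(i)\pi(j)})_{i,j\le n}$.

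\paragraph{Distances and Errors}
Let $\delta_2(U,W)=\inf_\varphi\|U^\varphi-W\|_2$, where $U^\varphi(x,y)=U(\varphi(x),\varphi(y))$ and $\varphi$ runs over the measure-preserving bijections of $[0,1]$. This is a pseudometric on $L^2([0,1]^2)$. We apply it to matrices through their step functions. The \emph{agnostic error} and the \emph{sampling error} are
\[
\ag=\inf_{B\in\R^{k\times k}}\delta_2(B,W),\qquad \eps_n(W)=\min_{H'}\|W[H']-W\|_2,
\]
where $H'$ runs over the matrices obtained from $H_n(W)$ by relabeling the vertices. In particular, $\delta_2(H_n(W),W)\le\eps_n(W)$.

\paragraph{Node Privacy}
An algorithm $\mathcal A$ is \emph{$\eps$-node-private} if $\Prob(\mathcal A(G)\in S)\le e^{\eps}\,\Prob(\mathcal A(G')\in S)$ for every event $S$ and all graphs $G,G'$ on $[n]$ that differ only in edges at one vertex.

\section{Private Graphon Estimation}\label{sec:main}

\paragraph{Model}
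Let $W$ be a normalized graphon with values in $[0,\Lambda]$, so that $\Lambda\ge1$ and $\|W\|_2^2\le\Lambda$. We observe $G\sim G_n(\rho W)$, where $\rho\le1/\Lambda$ is unknown. We denote its adjacency matrix by $A$ and its edge density by $e(G)=|E(G)|/\binom n2$.

\subsection{The Algorithm and Its Error}

\paragraph{Notation for the Algorithm}
Let $\cB_\mu$ be the set of matrices in $[0,\mu]^{k\times k}$ whose entries are multiples of $1/n$. The least squares score is
\[
\Sc(B,\pi)=\|A\|_2^2-\|A-B_\pi\|_2^2=2\ip{A}{B_\pi}-\|B_\pi\|_2^2 .
\]
Its Lipschitz extension \cite{KNRS,BCS} is $\hSc(B,\pi)=\max_C\,2\ip{C}{B_\pi}-\|B_\pi\|_2^2$, where $C$ runs over the symmetric matrices with $0\le C\le A$ entrywise and row sums at most $\mu n$. The accuracy proof uses only one property of it: $\hSc=\Sc$ when all degrees of $G$ are at most $\mu n$.

\begin{quote}
\textbf{Algorithm 1} \cite{BCS}. The input is $\eps>0$, $\lambda\ge1$, $k$ and $G$.
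\begin{enumerate}
\item Set $\hat\rho=e(G)+\mathrm{Lap}(4/(n\eps))$, $\mu=\lambda\hat\rho$ and $\Delta=4\mu^2/n$.
\item For $B\in\cB_\mu$, let $S(B)$ be the maximum of $\hSc(B,\pi)$ over equipartitions $\pi$.
\item Draw $\hat B\in\cB_\mu$ with probability $p(B)\propto\exp\big(\eps S(B)/(4\Delta)\big)$, and return $(\hat\rho,\hat B)$.
\end{enumerate}
\end{quote}
The estimate of $W$ is $\hat B/\hat\rho$. If $\hat\rho\le0$, we stop after the first step and take the estimate to be zero. Nothing below changes if $\hat\rho$ and the entries of the candidates are capped at $1$, or if the candidates must be symmetric.

For completeness we recall why the algorithm is private \cite{BCS}. Altering the edges at one vertex changes $e(G)$ by at most $2/n$. It changes $S(B)$ by at most $\Delta$, because zeroing that vertex's row and column in $C$ makes $C$ feasible for both graphs and costs at most $\Delta$. So steps 1 and 3 are the Laplace mechanism \cite{DMNS} and the exponential mechanism \cite{MT}, each with privacy parameter $\eps/2$.

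\paragraph{Main Result}
We prove a finite-sample bound that holds for every $\eps$.

\begin{theorem}\label{thm:main}
Let $n\ge3$, $1\le k\le n$, $\eps>0$, $\frac{\log n}{n}\le\rho\le\frac1\Lambda$ and $\lambda\ge8\Lambda$. Then Algorithm 1 satisfies
\begin{align*}
\E\,\delta_2(\hat B/\hat\rho,W)^2\lesssim{}&\ag^2+\E\,\eps_n(W)^2+\Lambda\frac{k-1}{n}+\lambda\left(\frac{\log k}{\rho n}+\frac{k^2}{\rho n^2}\right)\\
&+\lambda^2\frac{k^2\log(\lambda n)}{n\eps}+\frac{\lambda^2}{n^2\rho^2\eps^2}+\frac{\lambda^2\Lambda}{n}+\frac1{\rho^2n^2}.
\end{align*}
\end{theorem}

Under the hypotheses of \cite[Theorem 3.1]{BCSZ}, the last two terms are absorbed when $k\ge2$, and we recover that theorem.

\begin{corollary}\label{cor:main}
Assume $\frac{6\log n}{n}<\rho\le\frac1\Lambda$, $\lambda\ge8\Lambda$, $\rho n\eps/\log n\to\infty$ and $\eps=O(k^2\log n/\lambda^3)$. If $k\ge2$, then $\E\,\delta_2(\hat B/\hat\rho,W)^2$ is
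\begin{equation}\label{eq:bcsz}
O\left(\ag^2+\E\,\eps_n(W)^2+\lambda\frac{k-1}{n}+\lambda\Big(\frac{\log k}{\rho n}+\frac{k^2}{\rho n^2}\Big)+\lambda^2\frac{k^2\log n}{n\eps}+\frac{\lambda^2}{n^2\rho^2\eps^2}\right).
\end{equation}
If $k=1$, the same holds with an added term $O(1/(\rho n)^2)$, which may be dropped when $\eps=O(\lambda)$.
\end{corollary}

\paragraph{The Rounding Term for One Block}
No analysis of Algorithm 1 can remove the added term.

\begin{proposition}\label{prop:one}
Take $k=1$, $W\equiv1$, $\Lambda=1$, $\lambda=8$, $\eps=\log n$ and $\rho n=\lceil6\log n\rceil+\frac12$. The hypotheses of Corollary~\ref{cor:main} hold for large $n$, and \eqref{eq:bcsz} is $O(\log^{-4}n)$. However, the mean squared error of Algorithm 1 is $\Omega(1/(\rho n)^2)=\Omega(\log^{-2}n)$.
\end{proposition}

This has no effect on the achievable rate, since for $k=1$ the constant estimate $1$ attains the agnostic error exactly.

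\section{Proofs for Section \ref{sec:main}}

\paragraph{Key Lemmata}
The following proposition says that a block model with a nearly maximal score is nearly closest to the truth. It is the source of the rate \eqref{eq:rate}.

\begin{proposition}\label{prop:key}
Let $r\ge k^2/n^2$. Let $A$ be the adjacency matrix of a random graph on $[n]$ with independent edges, and suppose that $Q=\E A$ has entries at most $r$. There is a random variable $Z\ge0$ with
\[
\E Z\le64r\left(\frac{\log k}{n}+\frac{4k^2}{n^2}\right)
\]
such that, for all $B,B'\in[0,r]^{k\times k}$ and all equipartitions $\pi,\pi'$,
\begin{equation}\label{eq:oracle}
\|B_\pi-Q\|_2^2\le3\|B'_{\pi'}-Q\|_2^2+2\big(\Sc(B',\pi')-\Sc(B,\pi)\big)+2Z .
\end{equation}
\end{proposition}

\begin{proof}
Put $\xi=A-Q$ and
\[
F_\pi(B)=4\,|\ip{\xi}{B_\pi-Q}|-\|B_\pi-Q\|_2^2 .
\]
Let $Z$ be the positive part of the maximum of $F_\pi(B)$ over equipartitions $\pi$ and $B\in[0,r]^{k\times k}$. Writing $M=B_\pi-Q$ and $c=\|A\|_2^2-\|\xi\|_2^2$, we have $\Sc(B,\pi)=c+2\ip\xi M-\|M\|_2^2$. Hence
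\[
-\tfrac32\|M\|_2^2-\tfrac12Z\le\Sc(B,\pi)-c\le-\tfrac12\|M\|_2^2+\tfrac12Z .
\]
The upper bound at $(B,\pi)$ and the lower bound at $(B',\pi')$ give \eqref{eq:oracle}. It remains to bound $\E Z$. Set
\[
\theta=\frac{n^2}{64r},\qquad h=\frac{k\sqrt r}{n}\le r,\qquad K=[-r,2r]^{k\times k}.
\]

\emph{The maximum is bounded by an integral.} Let $U$ be uniform on $[-h,h]^{k\times k}$. Its entries have mean $0$ and variance $h^2/3$, and the absolute value is convex, so $\E_UF_\pi(B+U)\ge F_\pi(B)-h^2/3$. If $B\in[0,r]^{k\times k}$, then $B+U\in K$, and Jensen's inequality gives
\begin{equation}\label{eq:smooth}
e^{\theta F_\pi(B)}\le e^{\theta h^2/3}\,\E_Ue^{\theta F_\pi(B+U)}\le\frac{e^{k^2/192}}{(2h)^{k^2}}\int_Ke^{\theta F_\pi(D)}\,dD .
\end{equation}
The right side does not depend on $B$.

\emph{The expected integrand is at most Gaussian.} Fix $\pi$ and $D\in K$, and now let $M=D_\pi-Q$. Then $4\theta\ip\xi M=\sum_{i<j}t_{ij}\xi_{ij}$, where $t_{ij}=(M_{ij}+M_{ji})/(16r)$ lies in $[-1,1]$. For $|t|\le1$ we have $\E e^{t\xi_{ij}}\le\exp(Q_{ij}(e^t-1-t))\le e^{rt^2}$. Moreover $r\sum_{i<j}t_{ij}^2\le n^2\|M\|_2^2/(128r)=\theta\|M\|_2^2/2$. By independence and $e^{|x|}\le e^x+e^{-x}$,
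\begin{equation}\label{eq:gauss}
\E e^{\theta F_\pi(D)}\le2e^{-\theta\|M\|_2^2/2}\le2\prod_{a,b\le k}\exp\left(-\frac{(D_{ab}-q_{ab})^2}{512h^2}\right).
\end{equation}
Here $q_{ab}$ is the average of $Q$ over the block $\pi^{-1}(a)\times\pi^{-1}(b)$. The second inequality holds because each block has at least $n^2/(4k^2)$ entries, so that $\|M\|_2^2\ge\frac1{4k^2}\sum_{a,b}(D_{ab}-q_{ab})^2$.

Each factor of the product in \eqref{eq:gauss} has integral at most $46h$ over $\R$. Maximize \eqref{eq:smooth} over $B$, sum over the at most $k^n$ equipartitions, and take expectations. This gives
\[
e^{\theta\E Z}\le\E e^{\theta Z}\le1+2k^n\big(23e^{1/192}\big)^{k^2}\le k^ne^{4k^2},
\]
which is the claimed bound.
\end{proof}

Two deterministic lemmas translate between equipartitions and the distance $\delta_2$. The first is needed because a measure-preserving map may split a vertex among several classes. Its last step, which passes from clustering rows to clustering rows and columns, is familiar from co-clustering \cite{ADK}.

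\begin{lemma}\label{lem:round}
For every symmetric $H\in[0,\Lambda]^{n\times n}$ there are an equipartition $\sigma$ and a symmetric $V\in[0,\Lambda]^{k\times k}$ with $\|V_\sigma-H\|_2\le2\inf_{B\in\R^{k\times k}}\delta_2(B,H)$.
\end{lemma}

\begin{proof}
Let $P_\pi$ be the orthogonal projection of $\R^n$ that averages over the classes of $\pi$. Fix $B$ and a measure-preserving bijection $\varphi$. The row $W[H](x,\cdot)$ is a fixed function $f_i$ for $x$ in the $i$-th interval $I_i$ of length $1/n$. The row $W[B]^\varphi(x,\cdot)$ is a fixed function $u_a$ for $x\in Y_a$, where $Y_1,\dots,Y_k$ partition $[0,1]$ into sets of measure $1/k$. With $w_{ia}=n|I_i\cap Y_a|$,
\[
\|W[H]-W[B]^\varphi\|_2^2=\frac1n\sum_{i,a}w_{ia}\|f_i-u_a\|_2^2 .
\]
The matrix $w$ is nonnegative, with row sums $1$ and column sums between $\lfloor n/k\rfloor$ and $\lceil n/k\rceil$. The polytope of all such matrices has integral vertices, because bipartite incidence matrices are totally unimodular \cite[Chapter 19]{Sch}. Its vertices are therefore equipartitions. A linear function is minimized at a vertex, so some equipartition $\pi$ satisfies
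\[
\|W[H]-W[B]^\varphi\|_2^2\ge\frac1n\sum_i\|f_i-u_{\pi(i)}\|_2^2\ge\|H-P_\pi H\|_2^2 .
\]
The last step uses that the mean of a class minimizes the sum of squared distances to its members.

Now choose $\sigma$ to minimize $\|H-P_\sigma H\|_2$ and put $P=P_\sigma$. We have shown that $\|H-PH\|_2\le\inf_B\delta_2(B,H)$. The matrix $V$ of block averages of $H$ satisfies $V_\sigma=PHP$. Since $H$ is symmetric,
\[
\|H-PHP\|_2\le\|H-PH\|_2+\|P(H-HP)\|_2\le2\|H-PH\|_2 .\qedhere
\]
\end{proof}

The second lemma accounts for unequal class sizes when $k$ does not divide $n$. It is a variant of \cite[Lemma 7]{BCS}.

\begin{lemma}\label{lem:sizes}
For every nonnegative $k\times k$ matrix $B$ and every equipartition $\pi$,
\[
\delta_2(B,W)\le6\,\delta_2(B_\pi,W)+5\sqrt{\Lambda(k-1)/n}.
\]
\end{lemma}

\begin{proof}
Let $\eta=(k-1)/n<1$. Each class holds between a $(1-\eta)/k$ and a $(1+\eta)/k$ fraction of the vertices. We can thus rearrange $W[B_\pi]$ so that, for each $a$, its $a$-th class meets the $a$-th interval of $W[B]$ in measure at least $(1-\eta)/k$. Expanding the square and using $B\ge0$,
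\[
\delta_2(B,B_\pi)^2\le\big(1+(1+\eta)^2-2(1-\eta)^2\big)\|B\|_2^2\le6\eta\|B\|_2^2 .
\]
Classes have size at least $n/(2k)$, so $\|B\|_2\le2\|B_\pi\|_2\le2\big(\delta_2(B_\pi,W)+\sqrt\Lambda\big)$. The triangle inequality and $2\sqrt6<5$ finish the proof.
\end{proof}

\paragraph{Proof of the Main Result}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $L=\delta_2(\hat B/\hat\rho,W)$ and $r=2\lambda\rho$. Both $\hat B/\hat\rho$ and $W$ take values in $[0,\lambda]$, so $L\le\lambda$ always. If $r<k^2/n^2$, then $L^2\le\lambda k^2/(\rho n^2)$ and we are done. Assume therefore that $r\ge k^2/n^2$.

Let $H$ be $H_n(W)$ with its diagonal set to zero, and put
\[
s=\delta_2(H,W)\le\eps_n(W)+\Lambda/\sqrt n .
\]
Given the labels, the edges are independent and $A$ has mean $Q=\rho H$. Let $Z$ be the variable that Proposition~\ref{prop:key} provides, conditionally on the labels.

\emph{Step 1: the typical event.} Each edge indicator has mean $\rho$. Disjoint edges are independent, and two given edges with a common endpoint are both present with probability at most $\Lambda\rho^2$. Since $\rho n\ge1$, this gives $\mathrm{Var}\,e(G)\le(\rho+2(n-2)\Lambda\rho^2)/\binom n2\le6\Lambda\rho^2/n$. Adding the variance of the Laplace noise,
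\begin{equation}\label{eq:tau}
\tau:=\E\left(\frac{\hat\rho}{\rho}-1\right)^2\le\frac{6\Lambda}{n}+\frac{32}{n^2\rho^2\eps^2}.
\end{equation}
Conditioning on the labels shows that $\E e^{\deg(v)}\le e^{(e-1)\Lambda\rho n}$ for each vertex $v$. Hence $\Prob(\deg(v)>4\Lambda\rho n)\le e^{-2\Lambda\rho n}\le n^{-2}$. Let $\cE$ be the event that $|\hat\rho-\rho|\le\rho/2$ and all degrees are at most $4\Lambda\rho n$. Then
\begin{equation}\label{eq:bad}
\Prob(\cE^c)\le4\tau+1/n .
\end{equation}
On $\cE$ we have $4\Lambda\rho\le\mu\le r$, so $\hSc=\Sc$ and $\cB_\mu\subseteq[0,r]^{k\times k}$.

\emph{Step 2: the cost of privacy.} Let $g=\max_BS(B)-S(\hat B)$. The definition of $p$ gives $p(\hat B)\le e^{-\eps g/(4\Delta)}$. Given $G$ and $\hat\rho>0$, the mean of $\eps g/(4\Delta)$ is therefore at most the entropy of $p$, which is at most $\log|\cB_\mu|\le k^2\log(1+\mu n)$. Thus
\begin{equation}\label{eq:gap}
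\E[g\mathbf 1_\cE]\le\frac{16r^2k^2\log(1+rn)}{n\eps}\lesssim\rho^2\lambda^2\frac{k^2\log(\lambda n)}{n\eps}.
\end{equation}

\emph{Step 3: comparison with a good candidate.} Work on $\cE$. Take $V$ and $\sigma$ from Lemma~\ref{lem:round}, and round the entries of $\rho V$ down to multiples of $1/n$. The result $B^*$ lies in $\cB_\mu$, and
\[
\|B^*_\sigma-Q\|_2\le2\rho\big(\ag+s\big)+1/n .
\]
Let $\hat\pi$ attain the maximum in $S(\hat B)$. Then $\Sc(B^*,\sigma)-\Sc(\hat B,\hat\pi)\le g$, so \eqref{eq:oracle} gives
\[
\|\hat B_{\hat\pi}/\rho-H\|_2^2\lesssim\ag^2+s^2+\frac1{\rho^2n^2}+\frac{g+Z}{\rho^2}.
\]
The entries of $\hat B/\hat\rho$ lie in $[0,\lambda]$, so they differ from those of $\hat B/\rho$ by at most $\lambda|\hat\rho/\rho-1|$. By Lemma~\ref{lem:sizes} and the triangle inequality,
\[
L\le6\Big(\lambda|\hat\rho/\rho-1|+\|\hat B_{\hat\pi}/\rho-H\|_2+s\Big)+5\sqrt{\Lambda(k-1)/n}.
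\]
We square this bound on $\cE$, use $L\le\lambda$ on $\cE^c$, and take expectations:
\[
\E L^2\lesssim\ag^2+\E s^2+\Lambda\frac{k-1}{n}+\frac{\E Z+\E[g\mathbf 1_\cE]}{\rho^2}+\frac1{\rho^2n^2}+\lambda^2\big(\tau+\Prob(\cE^c)\big).
\]
Substituting \eqref{eq:tau}, \eqref{eq:bad}, \eqref{eq:gap} and the bounds on $s$ and $\E Z$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Since $\rho\le1$, we have $\eps\ge(\log n)/n$ for large $n$. Hence $\lambda^3=O(k^2\log n/\eps)=O(n^3)$, and so $\log(\lambda n)=O(\log n)$. Also $\Lambda\le\lambda^3=O(k^2\log n/\eps)$, so $\lambda^2\Lambda/n=O(\lambda^2k^2\log n/(n\eps))$. Finally, $1/(\rho n)^2$ is at most $\lambda\log k/(\rho n)$ when $k\ge2$, and it is $O(\lambda^2/(n\rho\eps)^2)$ when $\eps=O(\lambda)$.
\end{proof}

\section{Proof of Proposition \ref{prop:one}}

\begin{proof}
The hypotheses follow by substitution. The agnostic error is zero and $\eps_n(W)^2\le1/n$, whether or not the diagonal of $H_n(W)$ is set to zero. So every term of \eqref{eq:bcsz} is $O(1/n)$ except the last, which is $O(\log^{-4}n)$.

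By \eqref{eq:tau}, $\E(n\hat\rho-n\rho)^2\le6(\rho n)^2/n+32/\log^2n\to0$. With probability tending to one, $n\hat\rho$ is thus within $1/4$ of the half-integer $n\rho$. Since $n\hat B$ is an integer, on that event
\[
\delta_2(\hat B/\hat\rho,W)=\frac{|n\hat B-n\hat\rho|}{n\hat\rho}\ge\frac1{8\rho n}.\qedhere
\]
\end{proof}

\end{document}
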